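# Norm and matrix conditions for asynchronous iterations: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su, Bhaya and Kaszkurewicz used a discontinuous map of the plane to show that maximum norm contraction toward a fixed point is strictly weaker than contraction through a nonnegative comparison matrix. This paper determines how far the separation extends for smooth stationary maps with $N$ scalar components. Suppose that the derivatives of orders $l\ge2$, measured in the maximum norm, are at most $L^l(l!)^s$ on the unit ball, and fix $s$, $L$ and the contraction constant. For $1\le s\le2$, the norm condition implies the matrix condition on a smaller ball whose radius does not depend on $N$. For $s>2$, the largest such radius has exact order $(\ln N)^{2-s}$. Two-sided bounds are also given for the factor lost on the unit ball itself. If only the derivatives of orders $2,\dots,r$ are bounded, this factor has exact order $N/(\ln N)^{r-1}$.

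*AMS classification:* 65H10; 65Y05; 26E10

*Keywords:* Asynchronous iterations; Nonlinear equations; Convergence conditions; Comparison matrices; Gevrey classes

## 1. Introduction

Convergence of asynchronous iterations is usually derived from one of two hypotheses. The first bounds the iteration map componentwise by a nonnegative matrix $H$ with $\rho(H)<1$. It goes back to Chazan and Miranker [4], and to Miellou [12] and Baudet [2] for nonlinear maps. The second asks for contraction, with a constant $q<1$, in a weighted maximum norm. It was used by El Tarazi [8] and remains a basis for rate estimates [9]. Su, Bhaya and Kaszkurewicz [14] compared the versions of these hypotheses that are centred at the fixed point. The matrix condition implies the norm condition, and they disproved the converse with a discontinuous map of $\mathbb R^2$ for which $\rho(H)\ge2q$.

For smooth maps of $N$ scalar variables, elementary estimates give two weak converses. One can take $\rho(H)\le Nq$ on the original ball, or $\rho(H)<1$ on a ball whose radius is of order $1/N$. We know of no better general bounds in the literature on asynchronous methods.

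The closest results come from other fields. Wells [15], Hájek [10], and Choi, Hájek and Lee [5] proved qualitative flatness and weak continuity theorems for smooth functions on $c_0$ and $C(K)$. Bentkus [3] found the factor $(\ln N)^{r-1}$ in the derivatives of optimal smooth approximations to the maximum norm. These results do not supply a componentwise linear majorant. The Boolean analogue of such a majorant is a fractional certificate. Kulkarni and Tal [11], and Anshu, Ben-David and Kundu [1] for partial functions, bounded its weight by a constant times the squared approximate degree. Their arguments rely on a bound for the degree.

This paper treats stationary maps with scalar components under derivative bounds that are uniform in $N$. It shows that the converse holds on a ball of dimension-free radius precisely up to Gevrey order $2$, and finds the order of the radius beyond that threshold. It also enlarges the factor $2$ of [14] to $N^{1-o(1)}$ within every Gevrey class of order greater than $2$, and proves corresponding upper bounds.

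## 2. An asynchronous iteration model with two contraction conditions

Consider the stationary case, with scalar components, of model (3) in [14]:

$$
x_n^{k+1}=\begin{cases}G_n(z^{n,k})&\text{if } n\in S_k,\\ x_n^k&\text{if } n\notin S_k.\end{cases}\tag{1}
$$

Each coordinate of $z^{n,k}$ is a convex combination of the last $B$ values of that coordinate, and every $n$ belongs to infinitely many $S_k$.

After a translation and a diagonal scaling, the fixed point is $0$, the norm is $\|x\|=\max_j|x_j|$, and the ball of interest is $Q=[-1,1]^N$. Conditions (8) and (26) of [14], the second taken on a ball of radius $\delta\le1$, become

$$
\|G(x)\|\le q\|x\|\qquad(x\in Q),\tag{2}
$$

$$
|G(x)|\le H|x|\qquad(x\in\delta Q),\qquad H\ge0,\tag{3}
$$

with $q<1$ and $\rho(H)<1$, respectively. Absolute values and inequalities of vectors are componentwise.

Let $q(G)$ be the least constant in (2), and let $p_\delta(G)$ be the infimum of $\rho(H)$ in (3), whether or not these numbers are below $1$. For $f:Q\to\mathbb R$ with $f(0)=0$, put

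$$
h(f)=\inf\Big\{\sum_jh_j:\ h_j\ge0,\ \ |f(x)|\le\sum_jh_j|x_j|\text{ on }Q\Big\}.
$$

Bounding a spectral radius by the largest row sum gives $p_1(G)\le\max_nh(G_n)$.

Functions are assumed differentiable, to the order required, in a neighbourhood of $Q$. Their derivatives are measured by

$$
M_l(f)=\sup_{x,u_1,\dots,u_l\in Q}|D^lf(x)[u_1,\dots,u_l]|,\qquad M_l(G)=\max_nM_l(G_n).
$$

For $f(0)=0$ and $0<\delta\le1$, we use the rescaled remainder

$$
f_\delta(x)=\delta^{-2}\big(f(\delta x)-\delta Df(0)x\big).
$$

By Taylor's formula,

$$
M_0(f_\delta),\,M_1(f_\delta)\le M_2(f),\qquad M_l(f_\delta)\le\delta^{l-2}M_l(f)\quad(l\ge2).\tag{4}
$$

Throughout, $C$ denotes an absolute constant. The constant $C_s$ depends only on $s$ and is bounded for $1\le s\le2$. Both may change from line to line, and no attempt is made to optimize them.

## 3. Comparison results

**Definition.** For $s\ge1$ and $L>0$, let $\mathcal G_N(s,L)$ consist of the maps $G:Q\to\mathbb R^N$ with $M_l(G)\le L^l(l!)^s$ for all $l\ge2$. The *radius of equivalence* $\delta_N(s,L,q)$ is the supremum of those $\delta\in(0,1]$ for which every $G\in\mathcal G_N(s,L)$ with $q(G)\le q$ has $p_\delta(G)<1$.

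**Theorem 1.** *Let $s\ge1$, $L>0$ and $0<q<1$. There are $c_1,c_2>0$, depending only on $s,L,q$, such that for all $N\ge3$,*

$$
\frac{c_1}{(\ln N)^{\max(s-2,0)}}\le\delta_N(s,L,q)\le\frac{c_2}{(\ln N)^{\max(s-2,0)}}.
$$

*In particular, $\inf_N\delta_N>0$ if and only if $s\le2$. For $s\le2$ and $L\ge1$, one has $\delta_N\ge(1-q)/(CL^2)$.*

The next two theorems keep the ball fixed and measure the loss in the contraction constant.

**Theorem 2.** *Let $\Gamma_N(s,L)=\sup\{p_1(G):G\in\mathcal G_N(s,L),\ q(G)\le1\}$.*

*(i) If $1\le s<2$ and $L\ge180$, then*

$$
(L/144)^{1/(2-s)}\le\ln\sup_N\Gamma_N(s,L)\le(CL)^{1/(2-s)}.
$$

*(ii) If $s\ge2$, $L\ge1$, and $N$ is sufficiently large in terms of $s$ and $L$, then*

$$
\tfrac12Ne^{-18(s-1)\Theta}\le\Gamma_N(s,L)\le Ne^{-\Theta/200},\qquad \Theta=\Big(\frac{\ln N}{L}\Big)^{1/(s-1)}.
$$

**Theorem 3.** *Let $r\ge2$ and $N\ge2$. The supremum of $p_1(G)$ over the $C^r$ maps with $q(G)\le1$ and $M_2(G),\dots,M_r(G)\le1$ lies between two positive multiples, depending only on $r$, of $N/(\ln N)^{r-1}$.*

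This section proves that the asserted comparison matrices exist. The opposite inequalities follow from the example in Section 4.

By duality, it suffices to control the mean effect on $f$ of a random perturbation whose coordinates have mean size at most $t$. We hide the perturbation in complex noise, which hardly changes the mean of an almost holomorphic extension of $f$. This gives a bound of roughly $t^{1/2}$, and third differences improve it to order $t$.

The first lemma is the usual duality between fractional certificates and fractional block sensitivity, cf. [11]. Call a finitely supported, finite, nonnegative measure $\nu$ on $Q$ a *packing* if $\int|x_j|\,d\nu\le1$ for all $j$.

**Lemma 4.** *If $f(0)=0$ and $|\int f\,d\nu|\le K$ for every packing $\nu$, then $h(f)\le2K$.*

**Proof.** Restricting $\nu$ to $\{f>0\}$ and to $\{f<0\}$ gives $\int|f|\,d\nu\le2K$. By linear programming duality, every finite subset of $Q$ admits weights $h_j\ge0$ with $\sum h_j\le2K$ such that $|f(x)|\le\sum h_j|x_j|$ on that subset. Compactness gives one choice of weights for all of $Q$. □

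Next comes an almost holomorphic extension of a classical kind, cf. [7], with constants independent of $N$. For $0<w\le1$ and $m\ge1$, write $M_l=M_l(f)$ and set

$$
\Omega_w=\{z\in\mathbb C^N:\|\operatorname{Re}z\|\le1+w,\ \|\operatorname{Im}z\|\le w\},
$$

$$
A=\sum_{l=0}^m\frac{M_l(2w)^l}{l!},\qquad
\eta_1=\frac{M_{m+1}(2w)^m}{m!},\qquad
\eta_2=\frac{4M_{m+1}(2w)^{m-1}}{(m-1)!}+\frac{4M_{m+2}(2w)^m}{m!}.\tag{5}
$$

**Lemma 5.** *For $f\in C^{m+1}$ there is a function $F$ with $|F|\le A$ on $\Omega_w$ and $|F-f|\le\eta_1$ on $Q$, such that along every holomorphic curve $\gamma$ in $\Omega_w$,*

$$
|\bar\partial(F\circ\gamma)|\le\eta_1\|\gamma'\|.
$$

*If $f\in C^{m+2}$, the Laplacian also satisfies $|\nabla^2(F\circ\gamma)|\le\eta_2\|\gamma'\|^2$.*

**Proof.** Put $\kappa=1/(1+w)$, $y=\kappa\operatorname{Re}z\in Q$ and $\xi=z-y$. The real and imaginary parts of $\xi$ have norm at most $w$. Extend the derivatives of $f$ to complex multilinear forms, and define

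$$
F(z)=\sum_{l=0}^m\frac1{l!}D^lf(y)[\xi^l].
$$

In estimating such a form, a complex argument $v$ contributes at most $\|\operatorname{Re}v\|+\|\operatorname{Im}v\|$. Hence $|F|\le A$. Taylor's formula gives $|F-f|\le M_{m+1}w^{m+1}/(m+1)!\le\eta_1$ on $Q$.

Along $z=\gamma(\zeta)$ we have $\bar\partial y=-\bar\partial\xi=\kappa\overline{\gamma'}/2$, so the differentiated sum telescopes:

$$
\bar\partial(F\circ\gamma)=\frac{\kappa}{2\,m!}D^{m+1}f(y)[\xi^m,\overline{\gamma'}].
$$

Since $\partial y=\kappa\gamma'/2$ and $\partial\xi=(1-\kappa/2)\gamma'$, applying $4\partial$ gives

$$
\nabla^2(F\circ\gamma)=\frac{\kappa^2}{m!}D^{m+2}f(y)[\xi^m,\gamma',\overline{\gamma'}]+\frac{\kappa(2-\kappa)}{(m-1)!}D^{m+1}f(y)[\xi^{m-1},\gamma',\overline{\gamma'}].
$$

Both estimates follow. □

Positive and negative parts will be treated as separate variables. Let $I=\{1,\dots,N\}\times\{+,-\}$, and put $\pi(u)_j=u_{j+}-u_{j-}$ for $u\in\mathbb C^I$. For $x\in Q$, let $\hat x\in[0,1]^I$ list the positive and negative parts of $x$, so that $\pi(\hat x)=x$.

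Let $\Pi$ be the closed right half-plane. For a vector $y$ with positive entries, $P_y$ denotes the product of the harmonic measures of $\Pi$ at the points $y_i$. Its factors are the centred Cauchy laws of scales $y_i$ on the imaginary axis. From now on,

$$
\beta\ge16,\qquad w=16/\beta,\qquad R=4e^\beta.\tag{6}
$$

**Lemma 6.** *Let a random vector $U$ take the values $u^1,\dots,u^J\in[0,1]^I$ with probabilities $\mu_i>0$, and let each coordinate have mean at most $t$, where $t>0$. Put $b=\mu/t$ and $b^i=b+Re_i$. There is a map $V$ into $\mathbb C^I$, holomorphic near $\Pi^J$, with the following properties on $\Pi^J$.*

*(a) Each coordinate of $V$ is within $2/\beta$ of $[0,1]$. Also $V(b)=0$ and $V(b^i)=u^i$.*

*(b) $\|DV(z)v\|\le\beta^{-1}\sum_i|v_i|$. If $|v_i|\le\operatorname{Re}z_i$ for all $i$, then also $\|DV(z)v\|\le\beta^{-1}$.*

*Moreover, $\Lambda=\sum_i\mu_iP_{b^i}-P_b$ has total variation norm at most $(Rt/2)^{1/2}$.*

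**Proof.** For $\sigma\in\Pi$ define

$$
g(\sigma)=\frac1\beta\log\frac{R(1+\sigma)}{2(R-1+\sigma)},\qquad\text{so that}\qquad g'(\sigma)=\frac{R-2}{\beta(1+\sigma)(R-1+\sigma)}.
$$

The quotient $(1+\sigma)/(R-1+\sigma)$ lies in the disc with diameter $[1/(R-1),1]$. Thus

$$
-\frac{\ln2}\beta\le\operatorname{Re}g\le1+\frac{\ln2}\beta,\qquad|\operatorname{Im}g|<\frac{1.6}{\beta},
$$

and $g$ stays within $2/\beta$ of $[0,1]$.

On the positive axis $g$ is increasing and concave, with $g(1)=0$ and $g(1+R)\ge1$. So for each $i$ and $\iota\in I$ there is $a^i_\iota\in[0,u^i_\iota]$ with $g(1+Ra^i_\iota)=u^i_\iota$. Set

$$
V_\iota(z)=g(\sigma_\iota(z)),\qquad\sigma_\iota(z)=1+\sum_ia^i_\iota(z_i-b_i).
$$

Because $\sum_ia^i_\iota b_i\le1$, we have $\operatorname{Re}\sigma_\iota\ge\sum_ia^i_\iota\operatorname{Re}z_i\ge0$. This proves (a), and (b) follows from $|g'(\sigma)|\le1/(\beta|1+\sigma|)$.

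The density of $P_{b^i}$ with respect to $P_b$ depends only on the $i$th variable. It has mean $1$, and integration of the Cauchy densities gives its variance as

$$
\frac{R^2}{2b_i(b_i+R)}\le\frac R{2b_i}.
$$

These densities are independent under $P_b$. By the Cauchy–Schwarz inequality, $\|\Lambda\|^2\le\sum_i\mu_i^2R/(2b_i)=Rt/2$. □

Perturbations will be superposed by the coordinatewise operation

$$
u\oplus u'=1-(1-u)(1-u').
$$

It is associative and commutative, has neutral element $0$, preserves $[0,1]^I$, and satisfies $u\oplus u'\le u+u'$ there. Composition with an OR-like operation is also how overlapping blocks are handled in [1].

**Lemma 7.** *Let $f\in C^{m+2}$ and $u_0\in[0,1]^I$. Let $U_1,U_2,U_3$ be independent and identically distributed in $[0,1]^I$, with coordinate means at most $t$. Then*

$$
\Big|\sum_{S\subseteq\{1,2,3\}}(-1)^{3-|S|}\,\mathbb E\,(f\circ\pi)\Big(u_0\oplus\bigoplus_{j\in S}U_j\Big)\Big|
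\le A\Big(\frac{Rt}2\Big)^{3/2}+8\eta_1+48\Big(R+\frac1t\Big)\sqrt{A\eta_2}.
$$

**Proof.** We begin with one variable. If $\varphi$ is $C^2$ on $\Pi$, with $|\varphi|\le A$ and $|\nabla^2\varphi|\le\eta_2$, then

$$
\Big|\varphi(y)-\int\varphi\,dP_y\Big|\le2y\sqrt{A\eta_2}\qquad(y>0).\tag{7}
$$

To see this, subtract from $\varphi$ the Poisson integral of its boundary values, multiply by any unimodular constant, and take the real part. The resulting function $\psi$ vanishes on the imaginary axis and satisfies $|\psi|\le2A$ and $\nabla^2\psi\ge-\eta_2$. The maximum principle for bounded subharmonic functions on the strip $0\le\operatorname{Re}\zeta\le T$ gives

$$
\psi(y)\le\tfrac12\eta_2\,y(T-y)+2Ay/T\qquad(0\le y\le T).
$$

So $\psi(y)\le y(\eta_2T/2+2A/T)$, and this is also true for $y>T$. Taking the infimum over $T$ proves (7).

By rounding coordinates down to finer and finer grids, we may assume that the $U_j$ take finitely many values. With $V$ from Lemma 6, put

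$$
Z(z^1,z^2,z^3)=\pi\big(u_0\oplus V(z^1)\oplus V(z^2)\oplus V(z^3)\big).
$$

Each coordinate of $Z$ is within $2((1+2/\beta)^3-1)\le w$ of $[-1,1]$, so $Z$ maps $\Pi^{3J}$ into $\Omega_w$. Each partial derivative of $Z$ has norm at most $2(1+2/\beta)^2/\beta\le1$. By Lemma 5, estimate (7) therefore applies to $\Psi=F\circ Z$ in each of its $3J$ variables.

Every value of $f$ in the alternating sum has the form $f(Z(y))$, where $y=(y^1,y^2,y^3)$. Here $y^j=b$ if $j\notin S$, and $y^j=b^i$ if $j\in S$ and $U_j=u^i$. The entries of $y$ sum to at most $3(R+1/t)$. Applying (7) to one variable at a time gives

$$
\Big|f(Z(y))-\int\Psi\,dP_y\Big|\le\eta_1+6(R+1/t)\sqrt{A\eta_2}.
$$

After this replacement in all eight terms, the alternating sum becomes $\int\Psi\,d\Lambda^{\otimes3}$. Its modulus is at most $A(Rt/2)^{3/2}$. □

**Proposition 8.** *Let $s\ge1$, $\lambda>0$ and $\beta_0\ge16$. Suppose that $f(0)=0$, that $M_0,M_1\le2^s$, and that $M_l\le\lambda^{l-2}(l!)^s$ for $l\ge2$. If*

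$$
88\cdot44^{s-1}\lambda\beta^{s-2}\le1\qquad\text{whenever }\ \beta_0\le\beta\le\tfrac13\ln N,\tag{8}
$$

*then $h(f)\le C_se^{12\beta_0}$.*

**Proof.** Fix a packing $\nu$, and take a Poisson process on $Q\times[0,\infty)$ with intensity $\nu\otimes d\tau$. Let $W_\tau$ be the $\oplus$-sum of $\hat x$ over the points that arrive by time $\tau$. Each coordinate of $W_t$ has mean at most $t$. The function

$$
\Phi(\tau)=\mathbb Ef(\pi(W_\tau))
$$

is bounded by $2^s$, with $\Phi(0)=0$ and right derivative $\Phi'(0)=\int f\,d\nu$.

Let $\Delta_t$ be the forward difference with step $t$, and put $\omega_j(t)=\sup_{\tau\ge0}|\Delta_t^j\Phi(\tau)|$. We claim that

$$
\omega_3(t)\le Kt^{4/3}\quad(t>0),\qquad K=C_se^{12\beta_0}.\tag{9}
$$

For $t>e^{-9\beta_0}$, this follows from the bound on $\Phi$.

For $t<N^{-3}$, take $u_0,u,u'\in[0,1]^I$. On $[0,1]^2$, the mixed derivative of $(\theta,\theta')\mapsto f(\pi(u_0\oplus\theta u\oplus\theta'u'))$ has modulus at most $(4M_2+2M_1)\|u\|\|u'\|$. The Poisson process has independent stationary increments, and $\mathbb E\|W_t\|\le2Nt$. Hence

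$$
\omega_3(t)\le2\omega_2(t)\le C_s(Nt)^2\le C_st^{4/3}.
$$

In the remaining range, write $t=e^{-9\beta}$ with $\beta_0\le\beta\le\frac13\ln N$, and choose $m=\lceil43\beta\rceil\le44\beta$. By (6) and (8), $2w\lambda m^{s-1}\le32/88<1/e$. Therefore

$$
\frac{M_{l+2}(2w)^l}{l!}\le(l+2)^{2s}(2w\lambda)^l(l!)^{s-1}\le(l+2)^{2s}e^{-l}\qquad(0\le l\le m).
$$

It follows that

$$
A\le C_s,\qquad \eta_1\le\eta_2\le C_sm^{2s}e^{-m}\le C_se^{-42\beta}.
$$

Condition on $u_0=W_\tau$ and apply Lemma 7 to the next three increments of length $t$. Since $Rt/2=2e^{-8\beta}$ and $R+1/t\le2e^{9\beta}$, we obtain $\omega_3(t)\le C_se^{-12\beta}=C_st^{4/3}$. This proves (9).

We finish with the argument behind Marchaud's inequality [6]. The identity

$$
\Delta_{2t}^2\Phi(\tau)-4\Delta_t^2\Phi(\tau)=3\Delta_t^3\Phi(\tau)+\Delta_t^3\Phi(\tau+t)
$$

gives $\omega_2(t)\le\frac14\omega_2(2t)+\omega_3(t)$. As $\omega_2$ is bounded, iteration yields

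$$
\omega_2(t)\le\sum_{i\ge0}4^{-i}K(2^it)^{4/3}\le3Kt^{4/3}.
$$

Thus $|\Phi(t)/t-\Phi(2t)/(2t)|\le\frac32Kt^{1/3}$. Summing over $t=\frac12,\frac14,\dots$ gives $|\Phi'(0)|\le|\Phi(1)|+6K$. Lemma 4 completes the proof. □

**Proof of the lower bounds in Theorem 1.** Put

$$
\lambda=\big(88\cdot44^{s-1}\big)^{-1}(\ln N)^{-\max(s-2,0)},\qquad\beta_0=16,
$$

so that (8) holds. Let $f=G_n$ and $\delta\le\min(1,\lambda/L)$. By (4), Proposition 8 applies to $f_\delta/L^2$, whence $h(f_\delta)\le C_sL^2$.

On $\delta Q$ we have $f(x)=Df(0)x+\delta^2f_\delta(x/\delta)$, and (2) gives $\sum_j|\partial_jf(0)|\le q$. Consequently

$$
p_\delta(G)\le q+C_sL^2\delta.
$$

So $\delta_N\ge\min\{1,\lambda/L,(1-q)/(2C_sL^2)\}$, which implies both lower bounds. □

**Proof of the upper bound in Theorem 2(i).** For $f=G_n$ we have $M_0\le1$ and $M_1\le1+M_2\le2^{s+1}L^2$. Apply Proposition 8 to $f/(2L^2)$, with $\lambda=L$ and $\beta_0=(4000L)^{1/(2-s)}$. This gives

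$$
h(f)\le CL^2e^{12\beta_0}\le e^{C\beta_0}.
$$

Since $1/(2-s)\ge1$, the exponent is at most $(CL)^{1/(2-s)}$. □

The remaining upper bounds need a more accurate comparison than (7). It is obtained by moving all the variables at once, with a version of the walk on spheres [13].

**Proposition 9.** *Let $N\ge e^{32}$, $w=32/\ln N$ and $m\ge1$. If $f\in C^{m+1}$ and $|f(x)|\le\|x\|$ on $Q$, then*

$$
h(f)\le1+CN^{3/4}\Big(M_2+\sum_{l=2}^m\frac{M_l(2w)^l}{l!}\Big)+CN\,\frac{M_{m+1}(2w)^m}{m!}.\tag{10}
$$

**Proof.** Take $\beta=\frac12\ln N$ in (6), so that $R=4\sqrt N$. Let $\tilde f\in C^{m+1}$ vanish at $0$, and let $A,\eta_1,F$ refer to $\tilde f$. We first show that

$$
|\mathbb E\tilde f(X)|\le(2AN^{3/4}+CN\eta_1)\,t\tag{11}
$$

whenever $X$ takes finitely many values in $Q$, $\mathbb E|X_j|\le t$ for all $j$, and $t\ge1/(2N)$.

By Carathéodory's theorem, we may assume that $X$ takes $J\le N+2$ values, without changing $\mathbb E\tilde f(X)$ or any $\mathbb E|X_j|$. Apply Lemma 6 to $U=\hat X$, and put $\Psi=F\circ\pi\circ V$.

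Let $y$ be $b$ or one of the $b^i$. Define a random walk by

$$
z^0=y,\qquad z^{k+1}=z^k+v^k,\qquad v_i^k=\tfrac12(\operatorname{Re}z_i^k)\,\zeta_{ik},
$$

where the $\zeta_{ik}$ are independent and uniform on the unit circle. By strict concavity, $\vartheta=\mathbb E(1+\frac12\operatorname{Re}\zeta_{ik})^{1/2}<1$, and

$$
\mathbb E\sum_i(\operatorname{Re}z_i^k)^{1/2}=\vartheta^k\sum_iy_i^{1/2}\le\vartheta^k\sqrt{J(R+1/t)}\le2N\vartheta^k.\tag{12}
$$

The steps are therefore almost surely summable, and every coordinate converges to a point of the imaginary axis. The coordinates are independent, and bounded harmonic functions of each of them are martingales. Hence the limit has law $P_y$.

Consider the disc $\gamma(\zeta)=\pi(V(z^k+\zeta v^k))$, $|\zeta|\le1$, which lies in $\Omega_w$. On it $\operatorname{Re}(z_i^k+\zeta v_i^k)\ge|v_i^k|$, so Lemma 6(b) gives

$$
\|\gamma'\|\le\frac2\beta\min\Big\{1,\sum_i\operatorname{Re}z_i^k\Big\}\le\frac2\beta\min\Big\{1,\sum_i(\operatorname{Re}z_i^k)^{1/2}\Big\}.
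$$

By the Cauchy–Pompeiu formula, the mean of $F\circ\gamma$ on the unit circle differs from its value at $0$ by at most $2\sup|\bar\partial(F\circ\gamma)|$. Given $z^k$, the law of $v^k$ is invariant under multiplication by a unimodular constant. Lemma 5 and (12) now give

$$
|\mathbb E\Psi(z^{k+1})-\mathbb E\Psi(z^k)|\le\frac{4\eta_1}\beta\min\{1,2N\vartheta^k\}.
$$

Summing over $k$, we find $|\Psi(y)-\int\Psi\,dP_y|\le C\eta_1(\ln N)/\beta\le C\eta_1$. Hence

$$
|\mathbb E\tilde f(X)|\le\Big|\int\Psi\,d\Lambda\Big|+C\eta_1\le A(2\sqrt N\,t)^{1/2}+C\eta_1.
$$

This implies (11), because $1/t\le2N$.

Now let $\nu$ be a packing. For $\delta=1,\frac12,\frac14,\dots$, let $\nu_\delta$ be its restriction to $\delta/2<\|x\|\le\delta$. Suppose that $\nu_\delta$ has mass $a>0$, and let $X=x/\delta$ with $x$ distributed as $\nu_\delta/a$. Then $\mathbb E|X_j|\le t:=1/(a\delta)$, and $\frac12<\mathbb E\|X\|\le Nt$. Moreover,

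$$
\int f_1\,d\nu_\delta=\frac\delta t\,\mathbb Ef_\delta(X).
$$

Apply (11) to $\tilde f=f_\delta$, bound its derivatives by (4), and sum over $\delta$. Lemma 4 then bounds $h(f_1)$ by the last two terms of (10). Finally, $h(f)\le1+h(f_1)$. □

**Proof of the upper bounds in Theorems 2(ii) and 3.** For Theorem 3, take $m=r-1$ in (10). The values $N<e^{32}$ are covered by $p_1(G)\le N$.

For Theorem 2(ii), take $m=\lfloor(64e)^{-1/(s-1)}\Theta\rfloor$. Then $2wLm^{s-1}\le1/e$, so (10) gives

$$
p_1(G)\le C_sL^2N^{3/4}+CNL(m+1)^se^{-m}.
$$

Here $\Theta/174-1\le m\le\Theta\le\ln N$, and $\Theta\to\infty$ with $N$. The right side is therefore at most $Ne^{-\Theta/200}$ for large $N$. □

## 4. An example: relaxed soft maximum

One family of maps gives all the opposite inequalities. It is built from the standard logarithmic smoothing of the maximum. For $N\ge2$ and $\delta,\varepsilon\in(0,1]$, put $\alpha=2\delta^{-1}\ln N$ and

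$$
\varphi(x)=\frac1\alpha\ln\Big(\frac1N\sum_{j=1}^Ne^{\alpha x_j}\Big),\qquad G_n(x)=(1-\varepsilon)x_n+\varepsilon\varphi(x).\tag{13}
$$

This map is real analytic and isotone, and its components are convex.

**Proposition 10.** *The map (13) satisfies*

$$
q(G)=1,\qquad p_\delta(G)\ge\varepsilon N/2,\qquad M_l(G)\le\varepsilon\alpha^{-1}(9\alpha)^l\,l!\quad(l\ge2).
$$

*In particular, $G\in\mathcal G_N(s,L)$ if, for some $y>0$,*

$$
9\alpha\le Ly^{s-1}\qquad\text{and}\qquad\varepsilon\le e^{-(s-1)y}.\tag{14}
$$

**Proof.** The value $\varphi(x)$ lies between the smallest and largest coordinates of $x$, and $G$ fixes $(1,\dots,1)$. Thus $q(G)=1$.

Next, $\varphi(\delta e_j)\ge\delta-(\ln N)/\alpha=\delta/2$. Testing (3) at the points $\delta e_j$ shows that every entry of $H$ is at least $\varepsilon/2$. So $\rho(H)\ge\varepsilon N/2$.

For fixed real $x$ there is a probability vector $\mu$ such that

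$$
\varphi(x+z)-\varphi(x)=\alpha^{-1}\log\sum_j\mu_je^{\alpha z_j}.
$$

For complex $z$ with $\|z\|\le1/(3\alpha)$, the sum is within $e^{1/3}-1<\frac12$ of $1$. The right side is then holomorphic and bounded by $1/\alpha$. Substitute $z=\sum_{i=1}^l\zeta_iu_i$ with $u_i\in Q$, and apply Cauchy's estimate on $|\zeta_i|\le1/(3\alpha l)$. This gives

$$
M_l(\varphi)\le\alpha^{-1}(3\alpha l)^l\le\alpha^{-1}(9\alpha)^l\,l!.
$$

Finally, $\alpha\ge1$, so (14) implies $M_l(G)\le\varepsilon L^l(l!)^s(y^l/l!)^{s-1}\le L^l(l!)^s$. □

**Proof of the remaining inequalities.**

*Theorem 1.* Since $\delta_N\le1$, only $s>2$ and large $N$ need be considered. Choose

$$
y=\frac{\ln N}{2(s-1)},\qquad\varepsilon=N^{-1/2},\qquad\delta=\frac{18\ln N}{Ly^{s-1}}.
$$

Then $\delta$ is a constant multiple of $(\ln N)^{2-s}$, and (14) holds. The map $qG$ lies in $\mathcal G_N(s,L)$ and has contraction constant $q$, while $p_\delta(qG)\ge q\sqrt N/2>1$. As $p_\delta$ is nondecreasing in $\delta$, we get $\delta_N\le\delta$.

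In the other cases we take $\delta=1$.

*Theorem 2(i).* Let $T=(L/36)^{1/(2-s)}\ge5$ and $N=\lfloor e^T\rfloor$. With $y=\frac12\ln N$,

$$
9\alpha=18\ln N\le\tfrac12L(\ln N)^{s-1}\le Ly^{s-1}.
$$

So (14) holds with $\varepsilon=N^{-1/2}$, and

$$
\ln p_1(G)\ge\ln(\sqrt N/2)\ge T/4\ge(L/144)^{1/(2-s)}.
$$

*Theorem 2(ii).* Take $y=18\Theta$ and $\varepsilon=e^{-(s-1)y}$ in (14).

*Theorem 3.* Take $\varepsilon=\alpha/((9\alpha)^rr!)$. Then $M_2(G),\dots,M_r(G)\le1$, and

$$
p_1(G)\ge\frac{N}{2\cdot9^r\,r!\,(2\ln N)^{r-1}}.\qquad\square
$$

## 5. Discussion of the convergence conditions

For stationary maps with scalar components and uniform Gevrey bounds of order at most $2$, condition (8) of [14] improves on its condition (26) only by a dimension-free factor in the radius. For every higher order, the improvement is unbounded. We now examine three restrictions in this comparison.

*Stationarity.* Let the operator at step $k$ be $q$ times the $k$th power of a cyclic permutation matrix. All these operators are linear and satisfy (2). A matrix $H$ that serves for every $k$ has all entries at least $q$, so $\rho(H)\ge qN$ on every ball. This is the mechanism of the example in [14], and smoothness of the individual operators does not affect it.

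*Scalar components.* Take $d$ blocks, each equal to $\mathbb R^d$ with the maximum norm, and let $(G_n(x))_j=q(x_j)_n$. This linear map has contraction constant $q$, but every block comparison matrix has $\rho(H)\ge qd$. So Theorem 1 does not carry over to blocks.

The upper bounds of Theorems 2 and 3 do carry over to arbitrarily normed blocks of dimension at most $d$, with derivatives measured in the block maximum norm. They hold on the ball of radius $1/d$, with an extra factor $d^2$, and with $N$ replaced by the total dimension. Indeed, choose Auerbach coordinates, so that $\max_i|x_{ji}|\le\|x_j\|_j\le\sum_i|x_{ji}|$. The coordinates of $x\mapsto G(x/d)$ satisfy the scalar hypotheses. Adding their majorants within each block and undoing the scaling gives the assertion.

*Centring at the fixed point.* Conditions (25) and (27) of [14] compare two arbitrary points. For this pair there is no dimension-free comparison on $Q$, even for cubic maps. Let $N=2n$ with $n$ a power of two, let $W$ be an $n\times n$ Hadamard matrix, and let every component of $G$ equal

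$$
f(y,z)=\frac13\sum_{i=1}^nz_i\Big(\frac{(Wy)_i}n\Big)^2,\qquad y,z\in[-1,1]^n.
$$

Since $\sum_i((Wy)_i/n)^2\le\|y\|^2$, the Cauchy–Schwarz inequality gives $M_1(G)\le1$ and $M_2(G),M_3(G)\le2$. On the other hand, $\partial f/\partial z_i=\frac13$ when $y$ is the $i$th row of $W$. Any $H$ with $|G(x)-G(x')|\le H|x-x'|$ on $Q$ therefore has entries at least $\frac13$ throughout $n$ of its columns, and $\rho(H)\ge N/6$.
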